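# Unseen, but still instrumental: Causal inference with latent semi-IVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-instrumental variable (semi-IV) shifts selection into treatment and is excluded from one of the two potential outcomes. This paper shows that semi-IVs can identify causal effects even when they are never observed. The data are the distributions of a binary treatment and an outcome across a smooth, finite-dimensional continuum of markets, which may also differ in unobserved confounders. Three latent shocks suffice: two specific to the treatment and one to the alternative. The first two must preserve ranks in a continuous treated outcome, be valued alike within a rank, and be traded off differently across ranks. Then, for a generic distribution of the unobservables, the data nonparametrically identify the directions in which the treatment-specific shocks move and their direct effects. The data also reveal whether a shift in these shocks creates defiers and, if it does not, its local average treatment effect. No large support is needed. Identification fails if everyone values the shocks alike. With linear skill prices, it reduces to a linear system with an observable rank condition.

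**Keywords:** semi-instrumental variable, latent instrument, generalized Roy model, treatment effect, selection, identification.

## 1 Introduction

When individuals choose their treatment, causal inference usually starts by naming a variable that moves their choice and is excluded from their outcomes. Bruneel-Zupanc (2023) showed that this exclusion can be divided between two *semi-IVs*, each allowed to affect one potential outcome. If both are observed and selection is jointly monotone in them, they identify local average and marginal treatment effects (LATE and MTE).

The most convincing semi-IVs are sector-specific skill prices, which are rarely observed. That paper's application has to use sectoral GDP in their place. Average wages are no substitute, because they mix prices with the selection one wants to remove. More generally, one can be confident that sector-specific shocks exist without trusting any measured variable to be one. Is their existence enough for causal inference?

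This paper gives conditions under which it is. Markets differ in latent shocks $Z_1$ to the offer in sector 1, latent shocks $Z_0$ to the alternative, and latent confounders $X$. I require $\dim Z_1\ge2$ and $\dim Z_0\ge1$. Shifts in $Z_1$ preserve the ranking of workers in sector 1, and the way a worker values them depends on that worker's rank alone. Under smoothness, a condition that different ranks disagree, and a no-coincidence condition, the data reveal which directions across markets move $Z_1$ alone and how these moves change potential earnings (Theorem 1). Treatment effects follow (Theorem 2). The no-coincidence condition holds for generic populations, whatever the pay and utility functions (Theorem 3).

To see why this is possible, suppose that markets differ in the skill price and the amenities of manufacturing. A one percent rise in the price is worth $y/100$ to a worker who would earn $y$ there. Among such workers, it causes the same entry as an amenity worth $y/100$. Hence the responses of the earnings density to the two shocks are linked at every earnings level. This gives a continuum of equations for two unknown directions. With unknown pay and utility functions, each equation contains three further unknowns. These are shared by markets with the same offer, so comparing four such markets eliminates them.

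The approach has costs. It needs a continuum of markets, and it restricts heterogeneity in the direct effect of $Z_1$, which Bruneel-Zupanc (2023) does not. The two models are not nested. Indeed, identification here comes from a *failure* of monotonicity: if all workers rank offers alike, the LATE is not identified in this model (Proposition 2).

**Related Literature.** The closest work is Bruneel-Zupanc (2023), which builds on Imbens and Angrist (1994) and Heckman and Vytlacil (2005). Mogstad, Torgovitsky and Walters (2021) and Mountjoy (2022) weaken monotonicity with several instruments. Bruneel-Zupanc and Beyhum (2024) and Liu et al. (2026) weaken instrument validity. All of these papers observe their instruments. Pan et al. (2024) identify an MTE without instruments, using linear outcome regressions and a mean independence condition on observed covariates.

Heckman and Sedlacek (1985) recover unobserved skill prices with a parametric skill distribution. Nonparametric results for Roy models rely on large variation in prices or regressors, on observed exclusions, or on restrictions on tastes (Heckman and Honoré, 1990; French and Taber, 2011; Bayer, Khan and Timmins, 2011; D'Haultfœuille and Maurel, 2013). In linear models with constant effects, Ebbes et al. (2005) use a latent instrument, and Silva and Shimizu (2017) search for valid instruments through algebraic constraints. I am not aware of an earlier result that recovers unobserved semi-IVs in a nonparametric selection model.

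Several ideas are borrowed. Changes that leave a given type's choice unaffected are used by D'Haultfœuille, Hoderlein and Sasaki (2024). Latent coordinates are recovered from derivatives of log densities by Hyvärinen, Sasaki and Turner (2019). The no-coincidence condition is a form of faithfulness (Spirtes, Glymour and Scheines, 2000). Generic identification follows the precedent of Ekeland, Heckman and Nesheim (2004), and my proof counts dimensions in the manner of Sontag (2002).

**Outline.** Section 2 presents the model and examples. Section 3 establishes nonparametric identification. Section 4 gives closed forms for linear skill prices, also allowing for unforeseen earnings shocks. The remaining proofs are in the appendices.

## 2 Framework

### 2.1 The latent semi-IV model

**Data.** Markets are indexed by $w$ in an open set $\mathcal W\subset\mathbb R^K$, which may be arbitrarily small. In each market, the researcher knows the joint distribution of $D\in\{0,1\}$ and $Y=DY_1+(1-D)Y_0$. Let $P(w)=\mathbb E[D\mid w]$. No component of $w$ is assumed to be exogenous or excluded.

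**Assumption 1 (Latent semi-IVs).** *There is an unknown smooth diffeomorphism $w\mapsto(z_0,z_1,x)$ onto an open set, with $K_0=\dim z_0\ge1$, $K_1=\dim z_1\ge2$ and $x$ possibly empty, such that:*

*A1.1 (Exogeneity) The distribution of the individual type $\omega$ depends on $w$ only through $x$.*

*A1.2 (Exclusion and selection) For a skill $U=U(x,\omega)$ in an open interval $\mathcal U$ and a resistance $V=V(z_0,x,\omega)\in[-\infty,\infty]$,*
$$Y_1=q(z_1,x,U),\qquad Y_0=q_0(z_0,x,\omega),\qquad D=\mathbf 1\{v(z_1,x,U)\ge V\}.$$

*A1.3 (Smoothness) $U$ has a density given $x$, and $\Pr(U\in du,\,V\le s\mid w)=G(u,s,z_0,x)\,du$. The functions $q,v,G$ are $C^\infty$, with $q_u>0$, $G>0$ and $G_s>0$. Both potential outcomes have finite means in every market.*

I call these objects a *structure*. The coordinates and the functions $q$ and $v$ form its *technology*. The rest is its *population*.

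**Assumption 2 (Disagreement).** *For every $x$ and every nonempty open interval $I\subset\mathcal U$: (i) if $z_1\ne z_1'$, then $v(z_1,x,\cdot)$ and $v(z_1',x,\cdot)$ differ somewhere on $I$; (ii) for every $z_1$, the $K_1$ functions $\partial v(z_1,x,\cdot)/\partial z_{1j}$ are linearly independent on $I$.*

### 2.2 Discussion about the model

**What is not imposed.** The type may have any dimension. Apart from A1.3, the dependence between $U$, $V$ and $Y_0$ is unrestricted. The shock $Z_0$ may affect each individual's $Y_0$ and choice in either direction. The confounder $X$ may change the population, both outcomes and the ranking of workers at once.

**What is imposed.** Shifts in $Z_1$ preserve ranks in $Y_1$, and workers with the same skill order the values of $Z_1$ in the same way. Assumption 2 says that no change in $Z_1$ leaves a whole interval of skills indifferent. Since $K_1\ge2$, some direction then attracts one skill and repels another. The monotonicity condition of Imbens and Angrist (1994) therefore fails.

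### 2.3 Examples

**Example 1 (Sector choice).** Workers have skills $S_0,S_1>0$ and a cost $C$, with the same joint distribution in every market. Let
$$Y_d=\pi_dS_d,\qquad D=\mathbf 1\{Y_1+\alpha-Y_0\ge C\},$$
where the prices $\pi_0,\pi_1>0$ and the amenity $\alpha$ are unobserved. This generalized Roy model has $z_1=(\pi_1,\alpha)$, $z_0=\pi_0$, $U=S_1$, $v=\pi_1u+\alpha$ and $V=\pi_0S_0+C$. Assumption 2 holds because a nonzero affine function cannot vanish on an interval.

**Example 2 (Sample selection).** Individuals work when their offer $Y_1$ exceeds a reservation value $V$, so $v=q$. The shocks $Z_1$ could move the level of pay and the return to skill. Theorem 1 uses no data on $Y_0$. It separates changes in wage offers from changes in composition along these shocks.

**Example 3 (Many alternatives).** Let the utility of sector 1 be $v$ plus a taste shock. Let $V$ be the best utility available elsewhere, net of that shock, and let $Y_0$ be the outcome there. The results then concern sector 1 relative to the next best option. Three latent shocks suffice for any number of alternatives.

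## 3 Identification

### 3.1 Treatment parameters definition

**Semi-IV directions and direct effects.** Let $T(w)\subset\mathbb R^K$ be the kernel of the derivative of $(z_0,x)$ at $w$. It contains the directions that move only $z_1$. Let $\mathcal Y(w)=q(z_1,x,\mathcal U)$, and let $R(y,w)$ be the skill that earns $y\in\mathcal Y(w)$. For $\tau\in T(w)$, define
$$a_\tau(y,w)=\partial_\tau q(z_1,x,u)\big|_{u=R(y,w)},\qquad v_\tau(y,w)=\partial_\tau v(z_1,x,u)\big|_{u=R(y,w)}.$$
The function $a_\tau$ is the *direct effect* of the move on a worker who would earn $y$.

**LATE and MTE.** A *shift* from $w$ to $w'$ is a smooth path whose velocity always lies in $T$. It changes the offer while holding the population and the alternative fixed. Compliers have $D(w')>D(w)$ and defiers have $D(w')<D(w)$. Define
$$\mathrm{LATE}(w,w')=\mathbb E[Y_1(w)-Y_0\mid D(w')>D(w)].$$
The parameter $\mathrm{MTE}_\tau(w)$ is the limit of this LATE, when it exists, as $w'\to w$ along a shift without defiers that has initial velocity $\tau$.

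### 3.2 An observable restriction

Define the observed density $f$ by $\Pr(Y\in dy,\,D=1\mid w)=f(y,w)\,dy$. It is positive exactly on $\mathcal Y(w)$, where
$$f=R_y\,G(\Phi),\qquad \Phi(y,w)=\big(R,\;v(z_1,x,R),\;z_0,\;x\big).\tag{1}$$
Let $\ell=\log f$. A prime on a function of $y$ denotes its derivative in $y$.

**Lemma 1.** *Under Assumption 1, take $\tau,\sigma\in T(w)$ and write $a=(a_\tau,a_\sigma)$. If $n\in\mathbb R^2$ satisfies $n_1v_\tau+n_2v_\sigma=0$ at $(y,w)$, then at that point*
$$(\partial_\tau\ell,\ \partial_\sigma\ell,\ \partial_y\ell,\ 1)\cdot(n_1,\ n_2,\ n\cdot a,\ n\cdot a')=0.\tag{2}$$

*Proof.* Differentiating $R(q(z_1,x,u),w)=u$ gives $\partial_\tau R=-a_\tau R_y$. Write $F(u,w)=G(u,v(z_1,x,u),z_0,x)$, so that $f=R_yF(R,w)$. Then
$$\partial_\tau f=\partial_y\big[(\partial_\tau R)\,F(R,w)\big]+R_y\,(\partial_\tau F)(R,w)=-\partial_y(a_\tau f)+v_\tau R_yG_s(\Phi).$$
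The same holds for $\sigma$. Combine the two equations with weights $n$. The last terms cancel, and dividing by $f$ gives (2). ∎

**Comparisons.** A *comparison* $c=(w_i,\tau_i,\sigma_i)_{i=1}^4$ consists of four distinct markets and two linearly independent directions at each. For $y\in\bigcap_i\mathcal Y(w_i)$, let $M_c(y)$ be the observable $4\times4$ matrix with rows
$$\big(\partial_{\tau_i}\ell,\ \partial_{\sigma_i}\ell,\ \partial_y\ell,\ 1\big)(y,w_i).$$
The comparison *passes* if the four intervals $\mathcal Y(w_i)$ coincide and $\det M_c(y)=0$ for every $y$.

**Lemma 2.** *Under Assumption 1, for any linearly independent $\tau,\sigma\in T(w)$, some comparison with $(w_1,\tau_1,\sigma_1)=(w,\tau,\sigma)$ passes. Moreover, every vector $(n,n\cdot a,n\cdot a')$ from Lemma 1 lies in the kernel of $M_c(y)$.*

*Proof.* Obtain three more markets by changing only $z_0$. At each, take the directions that move $z_1$ as $\tau$ and $\sigma$ do, holding $(z_0,x)$ fixed. The four markets share $\mathcal Y$, $a$, $v_\tau$ and $v_\sigma$. A nonzero $n$ always exists, and (2) applies to every row. ∎

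### 3.3 Identification of the semi-IVs and their direct effects

To reverse Lemma 2, one must rule out determinants that vanish by coincidence. By (1), row $i$ of $M_c(y)$ equals
$$(b_i+\gamma_iJ_i,\ 1).\tag{3}$$
Here $b_i$ collects the derivatives of $\log R_y$ along $(\tau_i,\sigma_i,\partial_y)$. The matrix $J_i$ has columns $\partial_{\tau_i}\Phi$, $\partial_{\sigma_i}\Phi$ and $\partial_y\Phi$. The row vector $\gamma_i$ is $\nabla\log G$ at $\Phi(y,w_i)$.

Only the $\gamma_i$ depend on the population. Treating them as free variables makes each minor $\Delta$ of $M_c(y)$ a polynomial in $\gamma=(\gamma_1,\dots,\gamma_4)$. Call $y$ *informative* for $(c,\Delta)$ if this polynomial is not identically zero and the four points $\Phi(y,w_i)$ are distinct. This condition is open in $(y,c)$ and depends only on the technology.

**Assumption 3 (No coincidence).** *No observed minor of any comparison vanishes on a nonempty open interval of informative values.*

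**Theorem 1.** *Let Assumptions 1–3 hold and fix $w$.*

*(i) $T(w)$ is the union of the planes $\mathrm{span}(\tau_1,\sigma_1)$ over all passing comparisons with $w_1=w$.*

*(ii) For any such comparison, the following holds on an open dense subset of $\mathcal Y(w)$. The matrix $M_c(y)$ has rank 3. If $(n,\eta,\kappa)\in\mathbb R^2\times\mathbb R\times\mathbb R$ is a smooth local choice of nonzero null vector, then $a=(a_{\tau_1},a_{\sigma_1})$ is the unique solution of*
$$n\cdot a=\eta,\qquad n'\cdot a=\eta'-\kappa.\tag{4}$$
*Continuity determines $a$ on the rest of $\mathcal Y(w)$.*

*(iii) Any other structure that generates the data and satisfies Assumption 1 has $\tilde T(w)\subset T(w)$ and $\tilde a_\tau=a_\tau$ for all $\tau\in\tilde T(w)$. If it also satisfies Assumptions 2 and 3, then $\tilde T(w)=T(w)$.*

The competing structure in the first sentence of (iii) need not be generic. It may treat some components of $Z_1$ as confounders, but it cannot propose a false direction or a different direct effect.

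*Proof.* Let $c$ pass, with $w_1=w$, and put $E_i=\mathrm{span}(\tau_i,\sigma_i)$.

*Step 1: the matrices $J_i$.* Write $e=n_1\tau_i+n_2\sigma_i$. Reading off the components of $\Phi$ gives
$$(n,\eta)\in\ker J_i\iff e\in T(w_i),\quad \eta=a_e(y,w_i),\quad v_e(y,w_i)=0.\tag{5}$$
So $\operatorname{rank}J_i\le1$ requires $E_i\subset T(w_i)$ and $v_{\tau_i}(y,w_i)=0$. By Assumption 2(ii), this happens only on a closed nowhere dense set of $y$.

Suppose $\Phi(\cdot,w_i)=\Phi(\cdot,w_j)$ on an interval, with $i\ne j$. The two markets would then share $(z_0,x)$ and have the same $v$ on an interval of skills. This contradicts Assumption 2(i). Hence there is an open dense set $\mathcal Y^\circ$ on which the four points $\Phi(y,w_i)$ are distinct and every $J_i$ has rank at least 2. This step does not use that $c$ passes.

*Step 2: a common hyperplane.* Fix $y\in\mathcal Y^\circ$. Let $L_i\subset\mathbb R^4$ be the linear span of the rows (3) as $\gamma_i$ varies freely. Then $\dim L_i=1+\operatorname{rank}J_i\ge3$.

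The determinant is the zero polynomial in $\gamma$. Otherwise a neighborhood of $y$ would be informative, contradicting Assumption 3. By multilinearity,
$$\det(\rho_1,\rho_2,\rho_3,\rho_4)=0\qquad\text{for all }\rho_i\in L_i.$$
Take any nonzero $\rho_1\in L_1$. Since $\dim L_2,\dim L_3\ge3$, there are $\rho_2\in L_2$ and $\rho_3\in L_3$ that make the three vectors independent. The space $L_4$ lies in their span and therefore equals it. Thus $\dim L_4=3$ and $\rho_1\in L_4$, which gives $L_1=L_4$. By symmetry, all the $L_i$ are the same hyperplane $L$. In particular, $\operatorname{rank}J_1=2$.

*Step 3: the directions.* By (5), for each $y\in\mathcal Y^\circ$ some nonzero $e\in E_1\cap T(w)$ has $v_e(y,w)=0$. If $E_1\cap T(w)$ were a line, one fixed $v_e$ would vanish on a dense set, and hence everywhere. Assumption 2(ii) forbids this. Therefore $E_1\subset T(w)$. Together with Lemma 2, this proves (i).

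*Step 4: the null vector.* Put $n=(v_{\sigma_1},-v_{\tau_1})$, which is nonzero on $\mathcal Y^\circ$ by (5), and let $\nu=(n,n\cdot a,n\cdot a')$. By Lemma 1, $\nu$ is orthogonal to the observed first row. By (5), $(n,n\cdot a)\in\ker J_1$. So $\nu$ is orthogonal to all of $L_1=L$, and $M_c(y)\nu=0$.

The independent vectors of Step 2 and multilinearity show that every $y\in\mathcal Y^\circ$ is informative for some $3\times3$ minor. By Assumption 3, $M_c(y)$ has rank 3 on an open dense set. There its kernel is spanned by $\nu$.

*Step 5: the direct effects.* Suppose $\det(n,n')$ vanished on an interval in $\mathcal Y^\circ$. Then $n$ would have a constant direction there, so a fixed nonzero combination of $v_{\tau_1}$ and $v_{\sigma_1}$ would vanish. This contradicts Assumption 2(ii). Hence $n$ and $n'$ are independent on an open dense set, and a smooth nonzero rescaling of $\nu$ preserves this. Any such rescaling satisfies $n\cdot a=\eta$ and $n\cdot a'=\kappa$. Differentiating the first equation and subtracting the second gives (4).

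*Step 6: competing structures.* Take independent $\tau,\sigma\in\tilde T(w)$. Lemma 2, applied to the competing structure, provides a passing comparison. Hence $\tau,\sigma\in T(w)$. It also provides a null vector $(\tilde n,\tilde n\cdot\tilde a,\tilde n\cdot\tilde a')$ with $\tilde n\ne0$. Where the rank is 3, this vector is proportional to $\nu$, so $n\cdot\tilde a=\eta$ and $n\cdot\tilde a'=\kappa$. Then $\tilde a$ solves (4), and $\tilde a=a$ by continuity. The last claim follows by exchanging the two structures. ∎

### 3.4 Identification of the treatment effects

Take a shift $w(r)$ with $w(0)=w$ and $w(1)=w'$. By Theorem 1, both its status as a shift and the differential equation
$$\dot y(r)=a_{\dot w(r)}\big(y(r),w(r)\big)\tag{6}$$
are identified. Let $\Lambda$ send $y(1)$ to $y(0)$. Define $f^*$ by $\Pr(\Lambda(Y)\in dy,\,D=1\mid w')=f^*(y)\,dy$.

**Theorem 2.** *Under Assumptions 1–3, the shares of compliers and defiers are the integrals of the positive and negative parts of $f^*-f(\cdot,w)$. If there are no defiers and $P(w')>P(w)$, then*
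$$\mathrm{LATE}(w,w')=\frac{\mathbb E[D\Lambda(Y)+(1-D)Y\mid w']-\mathbb E[Y\mid w]}{P(w')-P(w)}.\tag{7}$$
*Consequently $\mathrm{MTE}_\tau(w)$ is identified whenever it exists. Every structure that generates the data, satisfies Assumption 1 and treats the path as a shift gives the same values.*

*Proof.* For each $u$, the function $r\mapsto q(z_1(r),x,u)$ solves (6). Solutions are unique because the right side is smooth. Thus $\Lambda(Y_1(w'))=Y_1(w)$ for every individual. With $u=R(y,w)$, it follows that
$$f^*(y)-f(y,w)=R_y\big[G(u,v(z_1',x,u),z_0,x)-G(u,v(z_1,x,u),z_0,x)\big].$$
At a given skill, all switchers move in the same direction. This expression is therefore the density of compliers where it is positive, and minus the density of defiers where it is negative.

The two markets share their population and $Y_0$. So the numerator of (7) equals $\mathbb E[(Y_1(w)-Y_0)(D(w')-D(w))]$, which proves (7). The last statement follows from Theorem 1(iii). ∎

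After the adjustment $\Lambda$, this is the argument of Imbens and Angrist (1994) and Imbens and Rubin (1997). Here the absence of defiers can be checked from the data.

### 3.5 The no-coincidence condition is generic

Consider two families of populations.

- **Family F1.** Fix any technology and a smooth positive skill density $p(u\mid x)$ under which $Y_1$ has finite means. Take all smooth $G$ with $0<G<p$ and $G_s>0$, with the topology of locally uniform convergence of all derivatives. Each such $G$ is generated by drawing $V$ from the conditional distribution function $G/p$.
- **Family F2.** In Example 1, take all Schwartz densities of $(S_1,S_0,C)$ that are positive on $(0,\infty)^2\times\mathbb R$ and zero elsewhere, with the Schwartz topology.

Both families are Baire spaces, being $G_\delta$ subsets of Fréchet spaces.

**Theorem 3.** *In either family, the populations that violate Assumption 3 form a meagre set. Moreover, there are functions $H_1,H_2,\dots$ with the following property. For every $G$ in the family and all sufficiently small $\varepsilon_j>0$, the function $G+\sum_j\varepsilon_j\theta_jH_j$ belongs to the family and satisfies Assumption 3 with probability one, where the $\theta_j$ are independent and uniform on $[-1,1]$.*

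The proof is in Appendix A. A comparison has $12K$ free parameters, so it generically cannot produce coincidences at $12K+1$ earnings levels.

**Existence can be checked.** Theorem 3 and Steps 1–3 above do not use the lower bounds on $K_0$ and $K_1$. If $K_1\le1$ and the other assumptions hold, no comparison passes. This check uses only the treated sample. That every market factor affecting $Y_0$ belongs to $(Z_0,X)$ remains an assumption.

**No covariate is needed.** The index $w$ can be built locally from the outcome data.

**Proposition 1.** *Under Assumptions 1–3, distinct markets have distinct densities $f$. Near any market, there are $y_1,\dots,y_K$ such that $(f(y_1,w),\dots,f(y_K,w))$ is a smooth coordinate system.*

### 3.6 Why disagreement is needed

**Proposition 2.** *Let Assumption 1 hold, now allowing $K_1=1$. Suppose that either (a) $v$ does not depend on $u$, or (b) $K_1=1$ and $\partial v/\partial z_1>0$. Then every $w$ has a neighborhood with the following property. For each shift within it that starts at $w$ and raises $v$, the LATE takes a continuum of values over structures that have the same coordinates and generate the same data on that neighborhood.*

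Both propositions are proved in Appendix B. Proposition 2 holds for every population, and even if the semi-IVs are observed. It is consistent with Bruneel-Zupanc (2023), because joint monotonicity in $(Z_0,Z_1)$ is not imposed here.

## 4 Semi-parametric identification

**The semi-parametric model.** Let $z_1=(\pi,\alpha)$ with $\pi>0$, let $\mathcal U=(0,\infty)$, and set
$$Y_1=\pi U\xi,\qquad D=\mathbf 1\{\pi U+\alpha\ge V\}.$$
The factor $\xi>0$ is an unforeseen earnings shock or a measurement error. It has mean one and is independent of the type and the market. The rest of Assumption 1 is kept, except that $z_0$ is absorbed into $x$, which may be empty. Assumption 3 is not used.

Let $m_k(w)=\mathbb E[DY^k\mid w]$ and $\mu_k=\mathbb E[\xi^k]$. I assume that the moments used are finite and can be differentiated under the integral sign, and that $\mathbb E[Y\mid w]$ is differentiable. Let $\tau=\pi\partial_\pi$ and $\sigma=\partial_\alpha$, viewed as unknown vectors in $\mathbb R^K$. Neither direction creates defiers. Write
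$$A_k=(\nabla m_k,\,-km_k),\qquad B_k=\nabla m_{k+1}.$$
A bar denotes evaluation at a second market $\bar w\ne w$.

**Theorem 4.** *Within this model:*

*(i) Suppose $\xi=1$. If finitely many rows $(\nabla m_k,-\nabla m_{k+1})$ have rank $2K$, then $(\tau,\sigma)$ is the unique solution of the corresponding equations*
$$\tau\cdot\nabla m_k-\sigma\cdot\nabla m_{k+1}=k\,m_k.\tag{8}$$

*(ii) Let the distribution of $\xi$ be unknown. If finitely many rows $(A_k\otimes\bar B_k,\,-\bar A_k\otimes B_k)$ have a one-dimensional kernel, then $\tau$ is identified and $\sigma$ is identified up to scale.*

*(iii) In both cases, the two MTEs are identified by*
$$\mathrm{MTE}_\sigma=\frac{\sigma\cdot\nabla\mathbb E[Y\mid w]}{\sigma\cdot\nabla P},\qquad \mathrm{MTE}_\tau=\frac{\tau\cdot\nabla\mathbb E[Y\mid w]-m_1}{\tau\cdot\nabla P}.$$

*Proof.* Differentiating $m_k=\mu_k\int(\pi u)^kG(u,\pi u+\alpha,x)\,du$ gives
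$$A_k\cdot(\tau,1)=\frac{\mu_k}{\mu_{k+1}}\,B_k\cdot\sigma.\tag{9}$$
With $\xi=1$, this is (8).

For (ii), the ratio in (9) is the same in both markets. Cross-multiplying shows that $\big((\tau,1)\otimes\bar\sigma,\ (\bar\tau,1)\otimes\sigma\big)$ lies in the kernel, and hence spans it. Because $\sigma$ and $\bar\sigma$ are nonzero, its first block determines $\tau$ and its second determines $\sigma$ up to scale.

For (iii), the argument for (7) applies with $\Lambda(y)=y\pi/\pi'$, where $\pi'$ is the price at $w'$. Let $w'\to w$ in each direction. ∎

Both rank conditions are observable. Appendix C shows that, for given markets, they hold on an open dense subset of F2. In case (i), applying least squares to (8) with consistent estimates of the moments and their gradients gives consistent estimates of $(\tau,\sigma)$, by continuity.

## 5 Conclusion

Sector-specific shocks restrict how outcome distributions can vary across markets. When two such shocks preserve ranks and are traded off according to skill, and the alternative also varies, these restrictions generically locate the shocks and identify the effects of the treatment changes they induce. The researcher needs to assume that semi-IVs of this kind exist, but does not need to name or measure them. These are identification results for a continuum of markets. Rates of convergence, inference, and a fully nonparametric treatment of unforeseen earnings shocks remain open.

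## Appendix A. Proof of Theorem 3

**Perturbations.** For F1, let $\mathcal H$ be the space of smooth compactly supported functions on the domain of $G$. For F2, add $\partial_t\varphi(u,s_0,t)$ to the density, where $t$ is the cost and $\varphi$ is smooth with compact support in $(0,\infty)^2\times\mathbb R$. This preserves total mass and adds to $G$ the function
$$H(u,s,\pi_0)=\int\varphi(u,s_0,s-\pi_0s_0)\,ds_0.$$
Let $\mathcal H$ be the space of these functions. In both cases, small perturbations in finitely many directions of $\mathcal H$ stay in the family.

The value and gradient of $H\in\mathcal H$ can be prescribed at any finite set of distinct points. This is clear for F1. For F2, each point corresponds to a half-line of integration, and two such half-lines meet at most once. We can therefore support $\varphi$ near a segment of one half-line and away from all the others. The value and gradient are then the line integrals of $\varphi$, $\varphi_u$, $\varphi_t$ and $-s_0\varphi_t$. The restrictions of $\varphi$, $\varphi_u$ and $\varphi_t$ to the segment can be any compactly supported smooth functions, so these four numbers are arbitrary.

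**A countable cover.** Comparisons form an open subset of $\mathbb R^{12K}$. Let $N=12K+1$. For a minor $\Delta$ and rationals $\mathbf y=(y_1,\dots,y_N)$, let $\mathcal C(\Delta,\mathbf y)$ be the open set of comparisons for which every $y_j$ is informative and the $4N$ points $\Phi(y_j,w_i)$ are distinct. Write this set as a countable union of compact sets $\mathcal K$. Let $\mathcal B(\Delta,\mathbf y,\mathcal K)$ contain the populations for which some $c\in\mathcal K$ makes $\Delta$ vanish at every $y_j$. This set is closed, by compactness of $\mathcal K$.

Suppose Assumption 3 fails on an interval. Choose the $y_j$ in that interval one at a time. Each map $y\mapsto\Phi(y,w_i)$ is injective, so earlier choices exclude only finitely many values. Hence every violating population lies in one of the countably many sets $\mathcal B$.

**Counting dimensions.** Fix one $\mathcal B$. Surjectivity is an open condition and $\mathcal K$ is compact. So there are $H_1,\dots,H_m\in\mathcal H$ and an open set $O$, with $\mathcal K\subset O\subset\mathcal C(\Delta,\mathbf y)$, that have the following property. For every $c\in O$, the linear map from $\theta\in\mathbb R^m$ to the values and gradients of $\sum_l\theta_lH_l$ at the $4N$ points is onto. This choice does not depend on $G$.

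Take any $G$ in the family and let $G_\theta=G+\sum_l\theta_lH_l$. Work on the open set of $(c,\theta)\in O\times\mathbb R^m$ where $G_\theta$ is positive at the $4N$ points. Let $\gamma^j(c,\theta)$ collect $\nabla\log G_\theta$ at the four points associated with $y_j$. The derivative of $(\gamma^1,\dots,\gamma^N)$ in $\theta$ is onto.

Suppose $\Delta$ vanishes at every $y_j$ for some $(c,\theta)$. For each $j$, it is a nonzero polynomial in $\gamma^j$. It therefore has a partial derivative $Q_j$, possibly of order zero, that vanishes at $\gamma^j(c,\theta)$ and has a nonzero gradient there. The $Q_j$ involve separate blocks of variables, and their coefficients are smooth in $c$. So $(Q_1,\dots,Q_N)$ is a smooth function of $(c,\theta)$ whose derivative is onto at this point.

For each choice of partial derivatives, the zeros at which the derivative is onto form a manifold of dimension $12K+m-N=m-1$. There are finitely many choices, and each manifold projects to a null set in $\mathbb R^m$. Thus $\{\theta:G_\theta\in\mathcal B\}$ has Lebesgue measure zero. In particular $\mathcal B$ is nowhere dense, which proves the first claim.

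**Probability one.** List in one sequence all the functions $H_l$ used for all the sets $\mathcal B$. Each perturbation, of $G$ in F1 or of the density in F2, has compact support. Take $\varepsilon_j$ small enough that the $j$th term uses at most a fraction $2^{-j-1}$ of the slack in each strict inequality defining the family. Require also that its first $j$ seminorms be below $2^{-j}$. The series then converges within the family.

For each $\mathcal B$, condition on all coefficients except the $m$ attached to it. The dimension count shows that $\mathcal B$ has conditional probability zero. A countable union completes the proof. ∎

## Appendix B. Proofs of Propositions 1 and 2

**Proposition 1.** Suppose that $f(\cdot,w_1)=f(\cdot,w_2)$ with $w_1\ne w_2$. Complete a comparison with two markets near $w_1$, so that the four supports overlap. The minor $\partial_y\ell(y,w_1)-\partial_y\ell(y,w_2)$ vanishes identically. It is a nonzero polynomial in $\gamma$ because $\partial_y\Phi\ne0$. By Step 1, it has an interval of informative values. This contradicts Assumption 3.

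Suppose next that $\partial_\tau\ell(\cdot,w)\equiv0$ with $\tau\ne0$. This is a $1\times1$ minor of a comparison formed with nearby markets. By (5) and Assumption 2(ii), $\partial_\tau\Phi\ne0$ on an open dense set, which again contradicts Assumption 3. Hence the vectors $\nabla_wf(y,w)$ span $\mathbb R^K$ as $y$ varies. Choose a basis among them and apply the inverse function theorem. ∎

**Proposition 2.** Case (b) reduces to (a). On a product neighborhood, $D=1$ exactly when $z_1$ reaches an individual threshold. Replace $v$ by an increasing diffeomorphism from the range of $z_1$ onto $\mathbb R$, and express the threshold in the same units.

In case (a), work on a neighborhood of $w$ with compact closure in $\mathcal W$, and let $\bar s$ be the value of $v$ at $w$. Take a nonzero smooth $\chi\ge0$ with compact support in $\mathcal U$. Take a smooth compactly supported $\beta$ with $\beta(s)=s-\bar s$ at all values of $v$ in the neighborhood. Define $\psi(u,s)=u+\varepsilon\chi(u)\beta(s)$ and
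$$\tilde q(z_1,x,u)=q\big(z_1,x,\psi(u,v(z_1,x))\big),\qquad \tilde G(u,s,z_0,x)=\psi_u(u,s)\,G\big(\psi(u,s),s,z_0,x\big).$$

For small $\varepsilon$, each $\psi(\cdot,s)$ is an increasing diffeomorphism of $\mathcal U$ and $\tilde G_s>0$. Also $\tilde G=G$ for large $|s|$. Hence $\tilde G$ describes a pair $(U,\tilde V)$ with the original skill distribution.

A change of variables shows that the treated density is unchanged and that $\tilde V$ has the same distribution as $V$. For each $(z_0,x)$, give $\tilde Y_0$ the conditional distribution given $\tilde V$ that $Y_0$ has given $V$. Both variables can be generated from $U$ and two independent uniforms by quantile transforms, so A1.1 holds. The untreated data and the mean of $Y_0$ among compliers are unchanged.

Consider a shift to a market where $v=s'>\bar s$, and suppress the fixed arguments. We have $\psi(u,\bar s)=u$ and
$$\tilde G(u,s')-G(u,s')=\partial_u\int_u^{\psi(u,s')}G(r,s')\,dr.$$
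Integration by parts shows that the LATE changes by
$$-\frac{1}{P(w')-P(w)}\int q_u(u)\int_u^{\psi(u,s')}G(r,s')\,dr\,du.$$
This expression is continuous in $\varepsilon$ and vanishes only at $\varepsilon=0$. ∎

## Appendix C. The rank conditions of Theorem 4

Noise multiplies row $k$ in part (ii) by $\mu_k\mu_{k+1}>0$, so we may set $\xi=1$. In F2, $x=\pi_0$. Let $d_k=\partial_\alpha m_k$ and $g_k=\partial_xm_k$. The numbers $m_k,d_k,g_k$ are the integrals of $(\pi u)^k$ against $G,G_s,G_x$ along the line $s=\pi u+\alpha$.

**The moments can be moved freely.** Perturb the density as in Appendix A. Support $\varphi$ near a point of the plane $t+\pi_0s_0=\pi u+\alpha$, away from the corresponding plane for $\bar w$. On that piece of the plane, $\varphi$ and $\varphi_t$ can be any compactly supported smooth functions. So the changes in $G,G_s,G_x$ along the line can be any smooth functions supported in a short interval. Powers of $u$ are linearly independent there. The same construction applies at $\bar w$. Any finite collection of these moments, at the two markets, is therefore a surjective affine function of finitely many perturbation coefficients.

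**Part (i).** In the basis $(\tau,\sigma,\partial_x)$,
$$\nabla m_k=(km_k+d_{k+1},\ d_k,\ g_k).$$
For $k=1,4,7,\dots$, the pairs $(\nabla m_k,\nabla m_{k+1})$ involve disjoint sets of moments, and each pair can take any value in $\mathbb R^{2K}$. Thus rank $2K$ is attained for some coefficients.

**Part (ii).** By the same argument, each $(A_k,B_k)$ ranges freely over the hyperplane $A\cdot(\tau,1)=B\cdot\sigma$, and likewise at $\bar w$. A vector orthogonal to every possible row is a pair of matrices $(\Gamma,\bar\Gamma)$ with
$$A^\top\Gamma\bar B=\bar A^\top\bar\Gamma B$$
on the product of the two hyperplanes. Taking $B=0$ shows that the columns of $\Gamma$ are proportional to $(\tau,1)$. Taking $\bar A=0$ shows that its rows are proportional to $\bar\sigma$. So $\Gamma=\lambda(\tau,1)\bar\sigma^\top$, and similarly $\bar\Gamma=\bar\lambda(\bar\tau,1)\sigma^\top$. Substitution gives $\lambda=\bar\lambda$. The possible rows therefore span a hyperplane, and finitely many of them attain that rank.

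**Openness and density.** In each case, a minor of the required size is a nonzero polynomial in the perturbation coefficients. It is therefore nonzero for arbitrarily small coefficients, which proves density. The minor is continuous on F2, and in part (ii) equation (9) prevents a higher rank. This proves openness. ∎
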